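# Exact Fairness in Streaming Submodular Maximization over a Matroid: A Sharp Memory Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximizing a monotone submodular function over a stream of $n$ elements, subject to a matroid of rank $k$ and to lower and upper quotas on $C$ groups. Known constant-factor streaming algorithms either violate the quotas or use exponential memory. We show that this is unavoidable for efficient algorithms, and we determine how much memory exact fairness requires.

For every constant number $p$ of passes, the threshold is $n^{1/p}$, up to factors polynomial in $k$, $C$ and $\log n$. Above it, we obtain an $\Omega(1/\log k)$-approximation, matching the best centralized guarantee. Below it, every polynomial-time algorithm loses a factor $k^{\Omega(1/p)}$, already for bipartite perfect matchings. For one pass, small memory and $2\le C\le k$, the optimal ratio is $1/\sqrt{kC}$ up to logarithmic factors.

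## 1 Introduction

Algorithms that shortlist applicants, assemble training data or recommend content can leave entire groups under-represented. A common safeguard is to give each item a color and to require that the selection contain between $\ell_c$ and $u_c$ items of each color $c$.

We study these quotas when quality is measured by a monotone submodular function, the selection must be independent in a matroid, and the items arrive in a stream. This is *fair matroid monotone submodular maximization* (FMMSM), introduced by El Halabi, Fusco, Norouzi-Fard, Tardos and Tarnawski [EFNTT23].

Without quotas, the problem is well understood. With memory nearly linear in $k$, one pass gives a $0.3178$-approximation and constantly many passes give $1-1/e-\varepsilon$ [FLNSZ22]. The one-pass constant is optimal [HMM26]. Constant factors remain possible with quotas if the matroid is a cardinality constraint [EMNTT20].

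For general matroids, [EFNTT23] gives a one-pass $(1/2-\varepsilon)$-approximation with exponential memory. It also gives a two-pass constant-factor approximation with $O(kC)$ memory that halves the lower quotas. Its impossibility results concern feasibility and stop at quadratic memory. For exact fairness and polynomial memory, this left every ratio between the trivial $1/k$ and a constant possible.

### 1.1 Our contribution

Our main result is that no constant number of passes avoids a polynomial loss, unless the memory grows polynomially with the length of the stream.

**Theorem 1.1.** *Let $p\ge1$ and $n\ge k^{2p}$. Consider a randomized $p$-pass algorithm that holds at most $n^{1/p}/k^2$ elements and makes at most $2^{\sqrt k}$ value queries. On some instance with at most $n$ elements, rank at most $k$ and at most $k$ colors, its expected value is at most*
$$5p\cdot k^{-1/(250p)}\cdot f(\mathrm{OPT}).$$
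*This holds even if the feasible sets are the perfect matchings of a bipartite multigraph known in advance.*

The exponent $1/p$ in the memory bound is exactly right.

**Theorem 1.2.** *For $1\le p\le\log n$, there is a randomized polynomial-time algorithm for FMMSM that uses $n^{1/p}\,\mathrm{poly}(k,C,\log n)$ memory and always outputs a feasible set. With probability at least $1-1/n$, it achieves an $\Omega(1/(p\log k))$-approximation after $p$ passes and an $\Omega(1/\log k)$-approximation after $2p$ passes.*

With two passes, for example, the loss drops from polynomial to logarithmic at memory about $\sqrt n$. With $\mathrm{poly}(k,C,\log n)$ memory and polynomial time, a polylogarithmic loss requires $\Omega(\log k/\log\log k)$ passes, and $O(\log n)$ passes suffice.

For a single pass, we also determine the ratio below the threshold.

**Theorem 1.3.** *There is a deterministic polynomial-time one-pass algorithm for FMMSM that uses $O(kC\log 2k)$ memory and outputs a feasible set of value at least $f(\mathrm{OPT})/\min\{k,\,8\sqrt{kC}+4\}$.*

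**Theorem 1.4.** *Let $2\le C\le k$, $n\ge2k$ and $Q\ge k$. Consider a randomized one-pass algorithm that holds at most $\mu$ elements and makes at most $Q$ oracle queries. On some instance with at most $n$ elements, rank at most $k$ and at most $C$ colors, its expected value is*
$$O\!\left(\frac{\log^2Q}{\sqrt{kC}}+\frac{\mu}{n}\right)f(\mathrm{OPT}).$$

Finally, a one-pass constant-factor approximation needs memory exponential in a power of $k$, even with unlimited queries.

**Theorem 1.5.** *A randomized one-pass algorithm that holds at most $2^{k^{1/9}}$ elements has approximation ratio $O(k^{-1/9})$, even for two colors and a partition matroid.*

We have not optimized the constants $250$ and $1/9$. We leave open the exact ratio below the threshold for $p\ge2$, and whether Theorem 1.1 holds with unlimited queries.

### 1.2 Related work

Centralized algorithms with relaxed quotas appear in [ETNV24, MST25, CRSVZ26]. Chekuri et al. [CRSVZ26] show that maximizing over common bases of two matroids is equivalent to submodular orienteering, which implies nearly logarithmic hardness. Belgi and Nutov [BN26] obtain an $\Omega(1/\log k)$-approximation in polynomial time.

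Theorem 1.2 follows this connection between bases and walks, and uses one lemma of [BN26] as a black box. The new step is to make the algorithm access the ground set only $\mathrm{poly}(k)$ times. We then apply Clarkson's reweighting [Cla95], as in streaming linear programming [AKZ19]. Theorem 1.3 builds on the reservoir of [EFNTT23] and the swapping rule of Chakrabarti and Kale [CK15].

Our lower bounds hide a low-rank set from an oracle, an idea from [GHIM09, SF11]. Bartal, Fiat and Leonardi [BFL06] used recursive products to amplify online lower bounds. Nested instances appear in the multi-pass bound of [HMM26], where the gap is a constant. Theorem 1.5 adapts the matroids of Balcan and Harvey [BH18].

## 2 Preliminaries

Let $f:2^V\to\mathbb R_+$ be monotone and submodular with $f(\emptyset)=0$. Write $f(X\mid Y)=f(X\cup Y)-f(Y)$. Logarithms are binary.

Given an order on a set $A$, its *marginal weights* are $w(e)=f(e\mid\text{predecessors of }e)$. They satisfy
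$$w(A)=f(A),\qquad w(X)\le f(X)\quad\text{for all }X\subseteq A.\tag{1}$$

We use two Chernoff bounds. If $Y$ is a sum of independent $[0,1]$-valued variables, then $\Pr[Y\le\mathbb EY/2]\le e^{-\mathbb EY/8}$, and $\Pr[Y\ge b]\le2^{-b}$ for $b\ge6\,\mathbb EY$.

**Flows.** In a capacitated network, the maximum flow from a set $X$ of sources to a fixed sink is a monotone submodular function of $X$ [Meg74]. If capacities are integral and every source supplies one unit, it is the rank function of a matroid.

**Matroids.** Let $I$ be a common base of matroids $\mathcal M_1$ and $\mathcal M_2$. For $i\in I$ and $e\notin I$, the *exchange graph* has an arc $i\to e$ if $I-i+e$ is independent in $\mathcal M_1$. It has an arc $e\to i$ if $I-i+e$ is independent in $\mathcal M_2$.

**Lemma 2.1** ([Sch03, Corollary 39.12a and Section 41.3]).

1. *For every common base $O$, the set $I\triangle O$ can be partitioned into directed cycles of the exchange graph.*
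2. *If some directed cycle has more weight outside $I$ than inside $I$, then $I$ is not a maximum-weight common base.*

**The FMMSM problem.** The set $V$ is partitioned into colors $V_1,\dots,V_C$ and carries a matroid $\mathcal M$ of rank at most $k$. A set $S$ is *feasible* if it is independent and $\ell_c\le|S\cap V_c|\le u_c$ for all $c$. We assume that a feasible set exists, and OPT denotes one of maximum value. Modular functions can be maximized over feasible sets in polynomial time [EFNTT23, Appendix C].

If feasible sets of size $x$ exist, they are the common bases of two matroids. The first is the truncation of $\mathcal M$ to rank $x$. In the second, $X$ is independent if $|X\cap V_c|\le u_c$ for all $c$ and $\sum_c\max\{|X\cap V_c|,\ell_c\}\le x$ [EMNTT20].

**The streaming model.** The algorithm knows $n$, $k$ and the quotas. As in [FLNSZ22], value and independence queries may involve only elements that it currently holds, and the same applies to its output. A discarded element is unavailable until it arrives again.

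Our lower bounds allow unlimited time and unlimited auxiliary memory, and they give an infeasible output value zero. By averaging, it suffices to prove them for deterministic algorithms on a random instance. We stop any run that would exceed its memory or query budget.

## 3 Streaming Impossibility Results

### 3.1 Multiple passes

We begin with the idea behind Theorem 1.1. A solution is a path down a tree, and it finds value only along a hidden path. At each node of the hidden path, all outgoing arcs look equally good when they arrive. The elements on the correct arc later turn out to be largely redundant, apart from a rare few. A wrong arc pays in full, but a solution can take one only once.

This costs the algorithm a constant factor, and substituting the tree into itself makes the loss polynomial. The rare elements form a new hard instance, which requires another pass.

**Parameters.** Let $h=\lfloor\log k/(250p)\rfloor$. The theorem is trivial if $h=0$, so assume $h\ge1$, and hence $k\ge2^{250}$. Set
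$$H=hp,\quad t=16^H,\quad\delta=2^{-h},\quad s=\lceil2\sqrt k\rceil,\quad M=s\cdot16^h\,96^h\,2^H,\quad K=\lfloor(n/k)^{1/p}\rfloor .$$

**The constraint.** Let $G_1$ be the complete $96$-ary tree of depth $16$, directed away from the root, with its leaves merged into a sink. Its arcs are named by the nonempty strings over $[96]$ of length at most $16$. There are fewer than $2^{107}$ of them. Obtain $G_{i+1}$ from $G_i$ by replacing each arc with a copy of $G_1$.

Take $M$ disjoint copies of $G_H$ and call their arcs *slots*. Within its copy, a slot is a tuple $(y_1,\dots,y_H)$ of strings, one per *level*. Its *time* is $\tau=(|y_1|,\dots,|y_H|)\in[16]^H$.

A source–sink path contains exactly one slot of each time. Along such a path, $y_i$ depends only on $\tau_{\le i}$. For fixed $\tau_{<i}$, the sixteen strings $y_i$ are the prefixes of a single string.

Each slot contains $K^p$ parallel arcs, which are the elements. In every copy, identify the source with the sink, and add a loop of value zero at each other vertex. The matroid allows one element leaving each vertex. The color of an element is its head, and all quotas are $\ell_c=u_c=1$.

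The feasible sets are therefore the cycle covers, which are the perfect matchings between tails and heads. Each consists of one source–sink path per copy, together with loops.

There are at most $s\,2^{119H}\le3k^{0.976}\le k/2$ slots, and no more vertices than slots. Hence the rank and the number of colors are at most $k$, and there are at most $n$ elements. In every pass, the elements arrive in lexicographic order of time, with the loops last.

**The hidden choices.** For each copy and each $\sigma\in[16]^i$ with $1\le i\le H$, draw an independent uniform *digit* $z_\sigma\in[96]$. For a slot of time $\tau$, compare $y_i$ with the string
$$\big(z_{(\tau_{<i},1)},\dots,z_{(\tau_{<i},\tau_i)}\big)$$
of its copy. At level $i$, the slot is *on* if the two strings agree, *beside* if they differ only in the last position, and *off* otherwise.

For $j\in[p]$, *group* $j$ consists of the levels $(j-1)h+1,\dots,jh$. A slot is *$j$-active* if it is on at all levels of earlier groups and is off at no level of group $j$. It is $(p+1)$-active if it is on at every level. A $(j+1)$-active slot is also $j$-active. Each copy has at most $96^h$ slots of a given time that are $j$-active.

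For $j\le p$, the *pattern* $\pi_j(x)\in\{0,1\}^h$ of a $j$-active slot $x$ records $1$ for on and $0$ for beside. It lists the levels of group $j$ in decreasing order $jh,jh-1,\dots$. We write $\|\pi\|$ for the number of ones in a word $\pi$.

Independently of the digits, draw sets $U_1\supseteq\dots\supseteq U_{p+1}$. The set $U_1$ contains all elements of all slots. In each slot, $U_{j+1}$ is a uniformly random $1/K$ fraction of $U_j$. Thus $U_{p+1}$ has one element per slot. The *grade* $\gamma(e)$ is the largest $j$ such that $e\in U_j$ and the slot of $e$ is $j$-active. It is $0$ if no such $j$ exists.

**The objective.** Let $R_j=\delta^{\,j-p-1}$ for $j\le p+1$, and let $R_{p+2}=0$. Define $f(X)$ as the maximum flow from $X$ to the sink in the following network.

- Each time $\tau$ is a node, with an arc of capacity $M$ to the sink.
- For each time $\tau$, each $j\in[p]$ and each binary word $\pi$ of length $1,\dots,h$, there is a *gate* $(\tau,j,\pi)$. Its only outgoing arc has capacity $M16^{-\|\pi\|}$. This arc leads to the gate obtained by deleting the last bit of $\pi$, or to node $\tau$ if $\pi$ has length one.
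- Each slot $x$ of time $\tau$ has nodes $x_1,\dots,x_{p+1}$, with uncapacitated arcs $x_{j+1}\to x_j$. Node $x_j$ also has an *outlet* of capacity $R_j-R_{j+1}$. The outlet leads to the gate $(\tau,j,\pi_j(x))$ if $j\le p$ and $x$ is $j$-active, and to node $\tau$ otherwise.
- Each element $e$ of slot $x$ has an arc of capacity $\delta$ to $x_{p+1}$. If $\gamma(e)\ge1$, it has a second arc, of capacity $1-\delta$, to $x_{\gamma(e)}$.

**Lemma 3.1.** *We have $f(\mathrm{OPT})=Mt$. Every feasible set disjoint from $U_{p+1}$ has value at most $(p+1)\delta Mt$.*

*Proof.* In each copy, the $(p+1)$-active slots form a source–sink path. Their elements in $U_{p+1}$ each send one unit through the outlet of $x_{p+1}$. This saturates all arcs into the sink.

Now take a feasible set disjoint from $U_{p+1}$, and decompose its flow into paths. Paths that start on the first arc of an element carry at most $\delta Mt$ in total. Every other path uses the outlet of some $x_j$, where $j\le p$ and $x$ is $j$-active. Fix $j$ and $\pi=\pi_j(x)$. We bound the flow on the corresponding paths in two ways.

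First, the gates allow at most $Mt\,16^{-\|\pi\|}$.

Second, consider the solution's path in one copy at a uniformly random time $\tau$. Given $\tau_{<i}$, at most one value of $\tau_i$ makes it beside at level $i$, namely the first position where its string departs from the hidden one. So the solution has at most $Mt\,16^{-(h-\|\pi\|)}$ slots with pattern $\pi$, and each sends at most one unit.

The smaller of the two bounds is at most $Mt\,4^{-h}$. Summing over the $p2^h$ pairs $(j,\pi)$ gives $p\delta Mt$. ∎

**Lemma 3.2.** *With probability at least $1-k^{-1/2}$, the algorithm's output is disjoint from $U_{p+1}$.*

*Proof.* *Step* $(j,\tau)$ is the part of pass $j$ in which the elements of time $\tau$ arrive. The loops, and any computation after a pass, belong to the last step of that pass. At step $(j,\tau)$, call the following data *revealed*:

- the sets $U_1,\dots,U_j$;
- all digits whose level lies in a group before $j$;
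- all digits $z_\sigma$ whose level $i$ lies in group $j$ and which satisfy $\sigma<\tau_{\le i}$ lexicographically.

The revealed data grow from step to step. For a slot of time $\sigma\le\tau$, they determine whether it is $j$-active. They also determine its pattern bits at the levels $i$ with $\sigma_{\le i}\ne\tau_{\le i}$. These bits form a prefix of the pattern, which is empty if $\sigma=\tau$.

Call a gate $(\sigma,j',\pi)$ *visible* if $j'<j$, or if $j'=j$, $\sigma<\tau$ and $\pi$ is no longer than that prefix. The *simulated network* of the step differs from the true one in two ways:

- All invisible gates are deleted. Each outlet is attached to the first remaining node on its route to the sink.
- Grades are truncated to at most $j$ at times up to $\tau$, and to at most $j-1$ at later times.

This network depends only on revealed data. Consider the *simulated run*, in which each query is answered using the simulated network of the current step. For each query, fix a maximum flow in that network by a deterministic rule. Up to the end of any step, the run and these flows depend only on the data revealed at that step. We bound the probability of two bad events in this run.

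*(a) At the end of some step $(j,\tau)$, an element of $U_{j+1}$ is held.* Given the revealed data, each held element lies in $U_{j+1}$ with probability at most $1/K$. There are $pt$ steps and $K\ge n^{1/p}/(2k)$, so this event has probability at most $2pt/k$.

*(b) The fixed flow of some query exceeds the capacity of an invisible gate, when sent along the true routes of the outlets.* Condition on the revealed data, and fix a query and an invisible gate $(\sigma,j',\pi)$. Let $\pi_0$ be the longest prefix of $\pi$ whose gate is visible, or the empty word if there is none. Put $r=\|\pi\|-\|\pi_0\|$.

The outlets that could feed our gate are attached, in the simulated network, to the gate of $\pi_0$, or to node $\sigma$ if $\pi_0$ is empty. They therefore carry at most $M16^{-\|\pi_0\|}$ in total. If $r=0$, the capacity cannot be exceeded.

If $r\ge1$, an outlet feeds our gate only if $r$ specified unrevealed digits take specified values. The expected load is thus at most $96^{-r}M16^{-\|\pi_0\|}$, which is at most one sixth of the capacity. The copies contribute independently, and each contributes at most $96^hR_1=96^h2^H$. The capacity is at least $s$ times this amount, so it is exceeded with probability at most $2^{-s}$.

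There are at most $k$ gates. Hence (b) has probability at most $2^{\sqrt k}k2^{-s}\le1/k$.

Together, the two events have probability at most $k^{-1/2}$, since $t\le k^{0.016}$. Suppose that neither occurs. We claim that every query $X$, made at any step $(j,\tau)$, receives its true value.

The true value is at least the simulated one. Indeed, the fixed flow respects all gates because (b) does not occur, and raising grades only makes more outlets reachable.

For the converse, take a true maximum flow. An element of $X$ with time $\sigma<\tau$ has been held since the end of step $(j,\sigma)$. One with time $\sigma>\tau$ has been held since the end of step $(j-1,\sigma)$. As (a) does not occur, truncation changes the grade of neither.

It remains to adjust the flow in each slot $x$ of time $\tau$. Let $X_x$ be the queried elements of $x$, and let $y$ be the total flow through the outlets of $x_j,\dots,x_{p+1}$. Then $y\le\min\{R_j,|X_x|\}$. Redistribute $y$ among these outlets in proportion to their capacities. In the simulated network they all lead directly to node $\tau$, so no other load changes.

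Given outlet flows can be supplied exactly when, for every $i$, their sum over $x_i,\dots,x_{p+1}$ is at most the capacity entering those nodes from $X_x$. For $i\le j$, neither quantity has changed. For $i>j$, the sum is at most $yR_{j+1}/R_j\le\delta|X_x|$, which the first arcs of the elements can supply. This proves the claim.

The true and simulated runs therefore coincide. Since (a) does not occur in the last step, the output avoids $U_{p+1}$. ∎

*Proof of Theorem 1.1.* By Lemmas 3.1 and 3.2, the expected ratio is at most $(p+1)2^{-h}+k^{-1/2}\le5p\,k^{-1/(250p)}$. ∎

### 3.2 A single pass

With one pass, the matroid can hide information as well. In the next instance, mandatory elements arrive last and confine the solution to a set on which $f$ is highly redundant.

*Proof of Theorem 1.4.* Let $s=\lceil3\log Q\rceil$ and $h=\lfloor k/2\rfloor$. We may assume that $\sqrt{kC}/s^2$ exceeds a large constant, since otherwise the claim is trivial.

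We use one blue color and $C'$ red colors. If $C\ge17$, let $g=\lfloor\min\{C-1,h\}/16\rfloor$ and $C'=16g$. Split the red colors into $g$ groups of sixteen, and choose one *active* color from each group, uniformly and independently. If $C\le16$, let $C'=g=1$ and make the red color active. In both cases $g=\Theta(C)$. Set
$$a=\lfloor\sqrt{h/C'}\rfloor,\quad t=ag,\quad\rho=\lfloor h/s\rfloor,\quad q=8(a+s)/\rho,\quad b=\lceil6qt\rceil+s.$$
Then $aC'\le h$ and $t=\Theta(\sqrt{kC})$. Both $q$ and $b/t$ are $O(s^2/\sqrt{kC})$, and in particular $q\le1$. The quotas demand exactly $h$ blue elements and exactly $a$ elements of each red color.

The stream starts with $\lfloor n/(2C')\rfloor$ *early* elements of each red color. It ends with $h$ blue elements and $a$ *fillers* of each inactive red color. Let $G$ contain each early element independently with probability $q$. Independently, let $O$ contain $a$ uniformly chosen early elements of each active color.

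The matroid is given by a network in which every element supplies one unit.

- A root has an arc of capacity $h+t$ to the sink. A node $F$ has an arc of capacity $h$ to the root.
- Blue elements lead to $F$. Fillers lead directly to the sink.
- The early elements of an inactive color share an arc of capacity $\rho$ to the root.
- The early elements of an active color share an arc of capacity $\rho-a$ to $F$. Those in $G\cup O$ also share an arc of capacity $a$ to the root.

The rank is at most $h+aC'\le k$. Only early elements have value. With $D=G\setminus O$, a set $X$ of early elements has value
$$f(X)=\min\big\{t,\ |X\setminus D|+\min\{b,|X\cap D|\}\big\}.$$
The set $O$, together with all late elements, is feasible and has value $t$.

In any feasible set $S$, the blue elements saturate $F$. The $t$ elements of active colors must therefore lie in $G\cup O$. They use up the root's remaining capacity, so $S$ has no other early element. Hence $f(S)\le b+|S\cap O|$.

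While the early elements arrive, simulate the oracles as follows. The value of $X$ is $\min\{t,|X|\}$. The set $X$ is independent if $|X|\le h+t$ and it has at most $\rho$ elements of each color. This simulated run does not depend on the random choices, so each query is a fixed set $X$.

For a value query, fix $X'\subseteq X$ of size $\min\{t,|X|\}$. The answer is correct if $|X'\cap G|\le b$, which fails with probability at most $2^{-s}$.

The answer "dependent" is always correct. The answer "independent" is correct if both of the following hold.

1. The set $X$ has at most $h$ elements of active colors. This is automatic if $C'=1$. Otherwise the count has mean at most $h/8$, and each group contributes at most $\rho$. So the condition fails with probability at most $2^{-s}$.
2. The set $X\setminus G$ has at most $\rho-a$ elements of each active color. For one color, this fails with probability at most $\Pr[\mathrm{Bin}(\rho,q)<a]\le e^{-s}$.

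The true and simulated runs thus agree on the early part, except with probability $QC2^{-s}\le1/k$. At the end of that part, the simulated run holds a fixed set of at most $\mu$ elements. Each lies in $O$ with probability at most $4t/n$. The expected value of the output is therefore at most $b+4\mu t/n+t/k$. ∎

Theorem 1.5 is proved in Appendix A.

## 4 Streaming Algorithms

### 4.1 First pass: preserving feasibility

Let $\mathcal M^+$ be the direct sum of the restrictions of $\mathcal M$ to the colors. Its rank is at most $kC$. The following exchange argument underlies the reservoir of [EFNTT23].

**Lemma 4.1.** *If $S$ is feasible and $A$ spans $o\in S$ in $\mathcal M^+$, then $S-o+a$ is feasible for some $a\in A\setminus(S-o)$.*

*Proof.* Let $c$ be the color of $o$. In $\mathcal M$, the set $A\cap V_c$ spans $o$, while $S-o$ does not. So some $a\in A\cap V_c$ lies outside the span of $S-o$. ∎

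During the first pass, both of our algorithms maintain a *reservoir* $P$. They add each arriving element to $P$. If this creates a circuit of $\mathcal M^+$, they delete an element of least singleton value from that circuit. Every element $e$ seen so far is then spanned by $\{a\in P:f(a)\ge f(e)\}$.

Let $\nu$ be the largest value of an element that belongs to some feasible set. Then $\nu\le f(\mathrm{OPT})\le k\nu$. By Lemma 4.1, the final reservoir contains a feasible set $S_0$ with an element of value $\nu$. We find $S_0$ and $\nu$ by one modular maximization per element of $P$. If $\nu=0$, then $S_0$ is optimal, so assume $\nu>0$.

### 4.2 A single pass

Let $m=\lceil2\sqrt{kC}\rceil$, and write $P_\lambda=\{a\in P:f(a)>\lambda\}$. For each $\lambda\in\{2^i:i\in\mathbb Z\}$, we keep a weighted set $R_\lambda$, split into $m$ *rows*, such that $R_\lambda\cup P_\lambda$ is independent in $\mathcal M^+$. Empty sets are not stored.

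**Algorithm 1.** When an element $e$ arrives, do the following.

1. Update $P$.
2. For each $\lambda$ with $\lambda/k<f(e)\le\lambda$, choose the row $Z$ of $R_\lambda$ that maximizes $f(e\mid Z)$. If this marginal is positive, add $e$ to $Z$. Its weight $w_\lambda(e)$ is the marginal rounded down to a power of two. In all other cases, $w_\lambda(e)=0$.
3. For each $\lambda$ such that $R_\lambda\cup P_\lambda$ now contains a circuit of $\mathcal M^+$, delete the lightest element of $R_\lambda$ on that circuit. If $e$ is among the lightest, delete $e$.

At the end, for each nonempty $R_\lambda$, find a feasible $S\subseteq R_\lambda\cup P$ that maximizes $w_\lambda(S\cap R_\lambda)$. Return the best of these sets and $S_0$.

*Proof of Theorem 1.3.* The set $P_\lambda$ is a basis of the elements of value above $\lambda$ seen so far. Its span only grows, and each arrival creates at most one circuit in step 3.

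The set $R_\lambda\cup P_\lambda$ is independent and is spanned by $P_{\lambda/k}$. Hence $|R_\lambda|\le|P_{\lambda/k}|-|P_\lambda|$, and summing over $\lambda$ gives the memory bound.

Let ALG be the output. Then $f(\mathrm{ALG})\ge\nu\ge f(\mathrm{OPT})/k$. Fix $\lambda$ with $\nu\le\lambda<2\nu$, and write $w=w_\lambda$.

Step 3 maintains the invariant that each element $e$ of positive weight is spanned by $P_\lambda\cup\{a\in R_\lambda:w(a)\ge w(e)\}$. No element of $P_\lambda$ belongs to a feasible set. Lemma 4.1 therefore lets us replace each positive-weight element of $\mathrm{OPT}\setminus R_\lambda$ with an element of $R_\lambda$ that is at least as heavy. We then replace the remaining elements outside $R_\lambda$ with elements of $P$.

It follows that the set $S$ computed for $\lambda$ has $w(S\cap R_\lambda)\ge w(\mathrm{OPT})$. By submodularity, every subset of a row has value at least its weight. So
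$$f(\mathrm{ALG})\ge w(\mathrm{OPT})/m.\tag{2}$$

Call an element *accepted* if it is added to a row and survives step 3 on its own arrival. Consider the potential $w(R_\lambda)+\lambda|P_\lambda|$. It never decreases and never exceeds $\lambda kC$. Accepting $e$ increases it by at least $w(e)/2$, because a displaced element has at most half the weight of $e$. The accepted elements thus have total weight at most $2\lambda kC$.

The elements ever accepted into one row have value at most twice their weight. For some row, they therefore form a set $A$ with $f(A)\le4\lambda kC/m$. Every $o\in\mathrm{OPT}$ satisfies $f(o\mid A)\le2w(o)+\lambda/k$. Using (2),
$$f(\mathrm{OPT})\le\frac{4\lambda kC}{m}+\lambda+2w(\mathrm{OPT})\le\Big(\frac{8kC}{m}+2+2m\Big)f(\mathrm{ALG})\le\big(8\sqrt{kC}+4\big)f(\mathrm{ALG}).\qquad∎$$

### 4.3 Local search with few probes

We next give a centralized procedure that rarely accesses its ground set $G$. A *probe* specifies a test on an element $e$, computable in polynomial time from $e$, $P$ and the answers to earlier probes. It returns an arbitrary element of $G$ that passes the test, or reports that there is none.

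We need the history search of Belgi and Nutov, which they adapt from work of Hajiaghayi and Yun. A *rule* over an alphabet $\Sigma$ lists the legal next letters of each legal word, starting from the empty word. For words of equal length, let $\Delta(W,W')$ be their length minus the length of their longest common prefix.

**Lemma 4.2** ([BN26, Lemma 6]). *Let $N\ge2$ be a power of two. Given oracle access to a rule, one can deterministically construct, in time $\mathrm{poly}(|\Sigma|,N)$, a graph with layers $0,\dots,N$ and the following properties.*

1. *Each state in layer $i$ stores a legal word of length $i$.*
2. *A state in a layer below $N$ that stores $W$ has one transition for each legal next letter $z$. It leads to a state in the next layer whose word $W'$ ends in $z$.*
3. *Along every path from the initial state, $\sum(1+\Delta(Wz,W'))\le\Lambda N$, where $\Lambda=O(\log N)$.*

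In [BN26], a letter names a point of the ground set, which would make our graph too large. Our letters record only the role and the marginal value of an element.

**Lemma 4.3.** *There is a deterministic polynomial-time procedure that, given $P$, accesses a set $G$ with $P\subseteq G\subseteq V$ through at most $d=\mathrm{poly}(k)$ probes. It uses $\mathrm{poly}(k,C)$ memory. It returns a feasible set $S$ such that $f(O)\le O(\log k)\,(f(S)+\nu)$ for every feasible $O\subseteq G$.*

*Proof.* Let $\eta=\nu/k$. For each size attained by a feasible subset of $P$, we start from such a subset $I$ and improve it among the feasible sets of that size, viewed as common bases. We return the best result. By Lemma 4.1, the size $|O|$ is among those tried.

**One iteration.** Let $w$ be marginal weights on $I$, and define costs $c(i)=\lfloor w(i)/\eta\rfloor+3$. Call $e\notin I$ an *$(i,j)$-link* if $i\to e\to j$ in the exchange graph. Probe for one link for each pair $i,j\in I$, and let $B$ be the set of links found.

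For each $i_0\in I$ and each power of two $N$ with $2\le N\le8k^2$, apply Lemma 4.2 with alphabet $I\times\{0,\dots,N\}\times\{0,\dots,k\}^2$. A legal word is a sequence of *blocks*
$$(j,b,q,q),\ (j,b,q,q-1),\ \dots,\ (j,b,q,0),$$
of which the last may be unfinished. Each block carries an element, and $E(W)$ denotes the set of elements carried by $W$.

Within a block, the next letter is forced. Now suppose that $W$ ends in $(i,b,\cdot,0)$, or that $W$ is empty and $(i,b)=(i_0,0)$. The letter $(j,b+c(j),q,q)$ is legal if $b+c(j)\le N$ and a probe finds an $(i,j)$-link $e$ with
$$q\eta\le f(e\mid I\cup E(W))<(q+1)\eta.\tag{3}$$
The new block carries $e$. Answers to probes are stored and reused, so the rule is well defined.

For each word $W$ in layer $N$, extend $w$ to marginal weights on $I\cup E(W)$, ordering $E(W)$ after $I$ as in $W$. Give the rest of $B$ weight zero. Find a maximum-weight common base in $I\cup E(W)\cup B$. If its weight is at least $f(I)+\eta$, it replaces $I$ and a new iteration begins. If no word gives such a base, stop.

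By (1), each replacement gains at least $\eta$. Since $f(\mathrm{OPT})\le k^2\eta$, there are at most $k^2$ replacements per size. This gives the resource bounds.

**The final set.** Let $I$ be the final set of size $|O|$, and partition $I\triangle O$ into cycles by Lemma 2.1. Consider one of them,
$$\Gamma:\quad i_0\to o_1\to i_1\to\dots\to o_r\to i_r=i_0.$$
Its cost $c(\Gamma)=\sum_{a=1}^rc(i_a)$ is at most $4k^2$. Let $N$ be the least power of two that is at least $c(\Gamma)$.

We trace a path in the graph built for $i_0$ and $N$ by processing $o_1,o_2,\dots$ in turn. Let $W_a$ be the stored word when we reach $o_a$, and put
$$q_a=\lfloor f(o_a\mid I\cup E(W_a))/\eta\rfloor\le k.$$
The block with $j=i_a$ and $q=q_a$ may legally start, because $o_a$ itself passes the test. Follow its $q_a+1$ letters. Each transition preserves the last letter, so the trace can always continue until it reaches layer $N$.

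Suppose that it does reach layer $N$, with word $W$, while processing $o_a$. The blocks of $W$ describe a walk from $i_0$ to $i_a$ of cost $c(i_1)+\dots+c(i_a)$, as recorded in the last letter. Links from $B$ extend it through $i_{a+1},\dots,i_r$ to a closed walk of cost $c(\Gamma)\le N$. Let $v$ be the number of visits that this closed walk makes to $I$.

By (3), its visits outside $I$ have total weight at least $(N-v)\eta$. Since $w(i)+\eta<(c(i)-1)\eta$, the sum of $w(i)+\eta$ over its visits to $I$ is less than $(N-v)\eta$. So, after we raise the weights on $I$ by $\eta$, some cycle of the walk has more weight outside $I$ than inside. Lemma 2.1 gives a heavier common base $I'\ne I$ within $I\cup E(W)\cup B$. In the original weights, $w(I')>w(I)+\eta=f(I)+\eta$. This contradicts termination.

The trace therefore processes all of $\Gamma$, and $\sum_a(q_a+1)<N$. Let $U$ be the set of elements carried by a finished block of any word $Wz$ or $W'$ along the trace. We bound $f(U\mid I)$ by adding these elements in order of appearance. When an element is added, its predecessors in its word are already present. By (3), it adds at most $\eta$ times the length of its block.

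Blocks finished by appending a letter have total length $\sum_a(q_a+1)$, which is the number of transitions. Now consider the replacement of $Wz$ by $W'$. A block that starts in their common prefix is the same in both words. Every new finished block thus lies in the last $\Delta(Wz,W')$ positions. Lemma 4.2 now gives $f(U\mid I)\le\Lambda N\eta$.

Since $E(W_a)\subseteq U$ for every $a$,
$$f(\{o_1,\dots,o_r\}\mid I)\le f(U\mid I)+\sum_af(o_a\mid I\cup E(W_a))\le(\Lambda+1)N\eta\le O(\log k)\,\eta\,c(\Gamma).$$
Summing over the cycles and using $\eta\,c(I)\le f(I)+3\nu$, we obtain $f(O\mid I)\le O(\log k)(f(I)+\nu)$. ∎

### 4.4 Multiple passes

Say that a run of the procedure *covers* $e\in V$ if $e$ fails the test of every probe that was answered "none". This can be checked from $e$ and the stored answers.

A run on $G$ covers all of $G$. Moreover, its answers remain valid if $G$ is enlarged to the set of all covered elements. The guarantee of Lemma 4.3 therefore holds against every feasible set of covered elements.

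**Algorithm 2.** Let $K=5n^{1/p}$. Compute $P$ during the first pass. In pass $j=1,2,\dots$, do the following.

1. Give each arriving element weight $K^i$, where $i$ is the number of earlier runs that do not cover it.
2. Using weighted reservoir sampling, draw $\lceil K(d+3)\ln(n+1)\rceil$ independent samples in proportion to these weights.
3. After the pass, run the procedure of Lemma 4.3 on $P$ together with the sample. Store the answers to its probes and its output $S_j$.

Return the best of $S_0,S_1,S_2,\dots$.

*Proof of Theorem 1.2.* Feasibility and the resource bounds follow from Lemma 4.3.

Condition on the passes before $j$. The reservoir $P$ does not depend on the sampling, and a run is determined by $P$ and its answers. There are thus at most $(n+1)^d$ possible runs.

Suppose that a possible run leaves more than a $1/K$ fraction of the weight uncovered. It can occur only if the sample misses all of this weight, which has probability at most $(n+1)^{-d-3}$. By a union bound, with probability at least $1-1/n$, no such run occurs in the first $2p$ passes.

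In that case, the total weight at most doubles in each pass, so it stays at most $4^pn<K^p$. Hence every element is left uncovered by at most $p-1$ runs.

Let $O_j$ be the part of OPT covered by run $j$. Applying (1) to OPT, for $p\le T\le2p$ we get
$$\sum_{j=1}^Tf(O_j)\ge(T-p+1)\,f(\mathrm{OPT}).$$
By Lemma 4.1, elements of $P$ extend $O_j$ to a feasible set, and run $j$ covers this set. Thus $f(O_j)\le O(\log k)(f(S_j)+f(S_0))$. Taking $T=p$ and $T=2p$ proves the two guarantees. ∎

## A Proof of Theorem 1.5

Let $k$ be large, and set
$$t=\lfloor(k/22)^{1/3}\rfloor,\qquad\rho=k^{1/9},\qquad s=\lceil\rho\rceil+2,\qquad N=2^{s-2}.$$
The partition matroid has $t$ groups of $\lfloor k/t\rfloor$ parts, each part of capacity one. Choose sets $T_1,\dots,T_N$, each containing one part from every group, such that
$$\Big|\bigcup_{j\in J}T_j\Big|\ge(t-s)|J|\qquad\text{whenever }|J|\le2t.\tag{4}$$

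Independent uniform choices have this property with positive probability. Indeed, for $|J|=r\le2t$, the probability that at least $sr$ of the $tr$ choices repeat an earlier one is at most
$$\binom{tr}{sr}\Big(\frac{4t^2}{k}\Big)^{sr}\le\Big(\frac{4et^3}{k}\Big)^{sr}\le2^{-sr},$$
and $\sum_{r\ge1}N^r2^{-sr}<1$.

For each $j$ and each $i\in T_j$, create a red element $(i,j)$ in part $i$. Let $O_j=\{(i,j):i\in T_j\}$. Take independent events $A_1,\dots,A_N$, each of probability $1/\rho$. For $J\subseteq[N]$ and a set $X$ of red elements, define
$$F(J,X)=\rho\sum_i\Pr\Big[\bigcup_{j:(i,j)\in X}A_j\ \cup\bigcup_{j\in J:\,i\in T_j}\overline{A_j}\Big]-|J|\big((\rho-1)t-2s\rho\big).$$
This is a coverage function minus a modular function of $J$. It is therefore jointly submodular, and it is monotone in $X$. By (4), $F(J,\emptyset)\ge2s|J|$ whenever $|J|\le2t$. Let
$$f(X)=\min\Big\{t,\ \min_{|J|\le t}F(J,X)\Big\}.$$

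The function $f$ is monotone and $f(\emptyset)=0$. The submodular inequality for $X$ and $Y$ is immediate if $f(X)=t$ or $f(Y)=t$. Otherwise, let $J$ and $J'$ attain the two minima. Then
$$f(X)+f(Y)\ge F(J\cup J',X\cup Y)+F(J\cap J',X\cap Y)\ge f(X\cup Y)+f(X\cap Y).$$
The last step holds also when $|J\cup J'|>t$, because the first term is then at least $t$.

Next, we show that $f(O_j)\ge t-s$. Let $|J|\le t$. By (4), at least $t-s(|J|+1)$ parts of $T_j$ lie in no $T_{j'}$ with $j'\in J-j$. In each of these parts, the element of $O_j$ adds $1$ to $F(J,\emptyset)$. Hence $F(J,O_j)\ge t-s$.

The stream presents all red elements first. Then an index $j$ is drawn uniformly, and one blue element of value zero arrives in each part outside $T_j$. The blue quota equals their number, which does not depend on $j$. The red color is unrestricted.

The red part $X$ of a feasible set thus has at most one element in each part of $T_j$ and none elsewhere. Consequently,
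$$f(X)\le F(\{j\},X)\le2s\rho+t/\rho+|X\cap O_j|.$$
The algorithm holds at most $N$ red elements when $j$ is drawn, and the sets $O_j$ are disjoint. So $\mathbb E|X\cap O_j|\le1$, and its expected value is $O(k^{2/9})$. On the other hand, $f(\mathrm{OPT})\ge t-s=\Omega(k^{1/3})$. ∎
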